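# A noise stability criterion for Shannon optimality on all symmetric channels, with application to tree-like perceptron codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear encoders reach the Shannon bound under optimal decoding, in the sense that the residual entropy per message bit vanishes at every rate below capacity. Let each code bit be a Boolean function, of any arity, of independently chosen and randomly signed message bits. We prove that the code is optimal on every binary-input symmetric channel if and only if the noise stability of the function lies asymptotically below one explicit curve. The same criterion holds for tree-like multilayer perceptrons with a fixed number of hidden units. The curve also gives a converse for every binary code, random or not, which is tight in the high noise limit of the binary symmetric channel.

As a consequence, the monotonic parity tree is optimal on all symmetric channels exactly when it has at least three hidden units, and it then also attains the channel dispersion. Contrary to a replica prediction, the two-unit parity tree and the single non-monotonic perceptron miss the bound at high noise. For asymmetric channels we give a sufficient condition. It proves optimality of the tuned non-monotonic parity tree with sufficiently many hidden units, and of the committee tree with a tuned non-monotonic output unit in the limit of many hidden units.

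## I. Introduction

Shannon's random code reaches the channel capacity, but its description is exponentially long [1]. Since Sourlas related codes to spin glasses [2], statistical mechanics has been used to search for simple encoders with the same performance. Perceptrons are natural candidates, and were first examined in lossy compression [3,4].

Cousseau, Mimura and Okada [5] studied five tree-like perceptrons as encoders for the Binary Asymmetric Channel (BAC). By comparing two replica symmetric solutions, they predicted that parity and committee trees with non-monotonic hidden units are optimal for every admissible number $K$ of units. They made the same prediction for the monotonic parity tree with $K\ge2$ on the Binary Symmetric Channel (BSC). They also conjectured that the committee tree with a non-monotonic output unit becomes optimal as $K\to\infty$. Their case-by-case study raises a general question: which property of an encoder makes it optimal?

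Rigorous replica formulas have since been obtained for single perceptrons [6], for committee machines under a technical assumption [7], for Gaussian tensor models [8], and for sparse models under a convexity condition [9]. Each is a variational problem tied to an architecture and a channel. Sufficient conditions for optimality follow from distance spectra [10], from small bias [11], and from moment methods [12]. Gaussian nonlinear encoders were studied by the replica method in [13].

The purpose of this paper is to give a condition which is both necessary and sufficient. We show that, for every ensemble with independently drawn code bits, optimality on all symmetric channels depends only on the pair correlation of the code bits. For a class that includes arbitrary Boolean functions of random literals and the five perceptrons, the condition is

$$\text{noise stability at correlation }q\ \le\ \Lambda(q)\qquad(0\le q<1),$$

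where the curve $\Lambda$ depends on neither the encoder nor the channel. The same curve constrains every binary code at high noise.

Several tools are borrowed. The comparison of channels rests on the "more capable" order of Körner and Marton [14]. The interpolations are those of Guerra [15] and of Barbier and Macris [16]. The function $\Lambda$ is the prior term of the usual replica potential for binary signals [6,8], and its derivative appears in the design of Raptor codes for belief propagation at high noise [17]. The reduction to the pair correlation, the converse for all codes, and the resulting criterion are, to our knowledge, new.

Section II fixes the framework and Section III the encoders. Section IV collects the facts needed about channels. Section V gives the general bounds. Section VI states the criterion and applies it to the perceptrons, and Section VII concludes. The longer proofs are in the appendices.

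## II. Error correcting codes

The message $S$ is uniform on $\{\pm1\}^N$. A *code* is a list of functions $F_1,\dots,F_M:\{\pm1\}^N\to\{\pm1\}$. It may be random, is independent of $S$, and is known to the receiver. The bits $F_\mu(S)$ pass through a memoryless channel $W$ of capacity $C>0$, which returns $Y$. Information is measured in nats.

A *symmetric channel* is a mixture of BSCs whose flip probability is known to the receiver. This includes the erasure channel and the binary-input Gaussian channel. All other binary-input channels in this paper have a finite output alphabet.

We write

$$I=I(S;Y\mid F_1,\dots,F_M),\qquad \mathcal E=1-\frac{I}{N\ln2},\qquad \rho=\frac{MC}{N\ln 2}.$$

Thus $\mathcal E$ is the residual entropy per message bit, and $\rho$ is the ratio of the capacity to the rate. Limits are taken as $N\to\infty$, with the channel fixed and $\rho$ bounded.

In a *memoryless ensemble*, the $F_\mu$ are independent copies of one random function $F$, whose law depends only on $N$. The ensemble is *optimal on $W$* if $\mathcal E\to0$ when $\rho\to1$. One more code bit adds between $0$ and $C$ to $I$, so this is equivalent to $\mathcal E\to0$ at every rate below capacity. The ensemble is *universal* if it is optimal on every symmetric channel.

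By Fano's inequality, $\mathcal E\to0$ is necessary for reliable decoding. It is also sufficient, up to a negligible loss of rate. Indeed, by Markov's inequality, $S$ then lies with high probability among the $e^{o(N)}$ most likely messages. The usual random coding argument singles it out with $o(N)$ further random parity bits.

The *kernel* and the *noise stability* of a code are

$$\kappa(s,s')=\frac1M\sum_\mu \mathbb E\,F_\mu(s)F_\mu(s'),\qquad \Phi(q)=\mathbb E\,\kappa(S,S^q),$$

where $S^q$ is obtained by flipping each bit of $S$ with probability $(1-q)/2$. Fourier expansion [18] gives $\Phi(q)=\sum_d w_dq^d$, with $w_d\ge0$ and $\sum_d w_d=1$. The dependence on $N$ is left implicit.

## III. Error correcting codes using Boolean functions and multilayer perceptrons

Split the message into $K$ blocks $s_1,\dots,s_K$ of length $n=N/K$, with $K$ fixed, and let $R_l=s_l\cdot s_l'/n$. A memoryless ensemble is *mean-field* if the following two conditions hold.

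1. The law of $F$ is invariant under sign changes of the message bits and under cyclic shifts of the blocks.
2. Uniformly in $s,s'$, we have $\kappa(s,s')=\xi(R_1,\dots,R_K)+o(1)$. Here $\xi$ is a power series, possibly depending on $N$, whose coefficients are nonnegative and sum to one.

We abbreviate $\xi(q,\dots,q)$ to $\xi(q)$. For the pair $(S,S^q)$, the $R_l$ are independent and $\mathbb ER_l^d\ge q^d$. Hence, uniformly on $[0,1]$,

$$\xi(q)\le\Phi(q)+o(1).\tag{1}$$

Moreover $\Phi(q)-\xi(q)\to0$ for each $q<1$, because $R_l\to q$ and such power series are uniformly Lipschitz near $(q,\dots,q)$.

**Arbitrary Boolean functions.** Let $f:\{\pm1\}^d\to\{\pm1\}$ be any function. Both $f$ and $d$ may depend on $N$ or be random. Put

$$F(s)=f(x_1s_{i_1},\dots,x_ds_{i_d}),\tag{2}$$

with independent uniform signs $x_j$ and bit positions $i_j$. This ensemble is mean-field with $K=1$, and $\xi$ is exactly the mean noise stability of $f$.

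**Tree-like perceptrons.** Following [5], let $u_l=s_l\cdot x_l/\sqrt n$, where the $x_l\in\{\pm1\}^n$ are independent and uniform. Let $f_k(u)=1$ for $|u|\le k$ and $f_k(u)=-1$ otherwise. The five encoders are as follows.

| Encoder | $F(s)$ |
|---|---|
| Parity tree with non-monotonic hidden units (PTH) | $\prod_l f_k(u_l)$ |
| Committee tree with non-monotonic hidden units (CTH), $K$ odd | $\operatorname{sgn}\sum_l f_k(u_l)$ |
| Committee tree with a non-monotonic output unit (CTO) | $f_k\big(K^{-1/2}\sum_l\operatorname{sgn}u_l\big)$ |
| Parity tree (PT) | $\prod_l\operatorname{sgn}u_l$ |
| Committee tree (CT), $K$ odd | $\operatorname{sgn}\sum_l\operatorname{sgn}u_l$ |

All five are mean-field. Along any sequence on which the overlaps converge, the central limit theorem replaces the fields by Gaussian ones. The Hermite expansion then gives $\xi$, and compactness gives uniformity.

At correlation $q$, two sign units have correlation

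$$t=t(q)=\tfrac2\pi\arcsin q .$$

Let $\varphi$ be the standard Gaussian density and $p_k=\int_{-k}^k\varphi$. The correlation coefficient of two non-monotonic units is

$$\phi_k(q)=\sum_{j=2,4,\dots}c_jq^j,\qquad c_j=\frac{4\varphi(k)^2\mathrm{He}_{j-1}(k)^2}{j!\,p_k(1-p_k)},\qquad\sum_jc_j=1 .\tag{3}$$

Differentiating the bivariate Gaussian probability of the square $[-k,k]^2$ gives

$$\frac{d\phi_k}{dt}=\frac{e^{-k^2/(1+q)}-e^{-k^2/(1-q)}}{2p_k(1-p_k)}.\tag{4}$$

Thus $\phi_k$ is convex in $t$, and $\phi_k\le t$. Equation (4) also shows that $\phi_k(q)\to0$ for fixed $q<1$ when $k\to0$ or $k\to\infty$. We write $\phi$ for the balanced case $p_k=1/2$, in which $k=0.67449\ldots$

## IV. Channel capacity and the universal curve

Let $i_W(m)$ be the mutual information across $W$ when the input has mean $m$. Let $\Omega$ be the mean that achieves capacity. It is zero for symmetric channels, and $|\Omega|\le1-2/e$ for every binary-input discrete channel [19]. Put

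$$\beta=\frac{2|\Omega|}{1-|\Omega|}\le e-2<0.72,\qquad g(v)=(1-v)(1-\beta v).$$

The function $g$ is decreasing for $v\le1$.

**Lemma 1.** *On a symmetric channel, $i_W(m)\ge C(1-m^2)$. On any binary-input channel, a random $m\in[-1,1]$ satisfies*

$$\mathbb E\,i_W(m)\ge C\,g\!\left(\frac{\mathbb Em^2-\Omega^2}{1-\Omega^2}\right)-c\,C\,|\mathbb Em-\Omega|,\tag{5}$$

*where $c$ is an absolute constant.*

*Proof.* The output law is affine in $m$, and $x\ln x$ has a positive fourth derivative. Hence $i_W''''\le0$ on $(-1,1)$. Also $i_W(\pm1)=0$, $i_W(\Omega)=C$ and $i_W'(\Omega)=0$. The remainder of cubic Hermite interpolation at $-1,\Omega,\Omega,1$ is

$$\tfrac1{24}\,i_W''''(\zeta)(m^2-1)(m-\Omega)^2\ge0$$

for some $\zeta\in(-1,1)$. Therefore

$$i_W(m)\ge C\,\frac{1-m^2}{1-\Omega^2}\left[1+\frac{2\Omega(m-\Omega)}{1-\Omega^2}\right].\tag{6}$$

For $\Omega=0$ this is the first claim.

For the second, relabel the inputs so that $\Omega\le0$. Assume first that $\mathbb Em=\Omega$, and put $v=\operatorname{Var}(m)/(1-\Omega^2)$. Under the law tilted by $(1+m)/(1+\Omega)$, the variables $1-m$ and $m-\Omega$ are negatively correlated, and the latter has mean $(1-\Omega)v$. Thus

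$$\mathbb E[(1-m^2)(m-\Omega)]\le(1-\Omega)\,v\,\mathbb E[1-m^2].$$

Since $\mathbb E[1-m^2]=(1-\Omega^2)(1-v)$, averaging (6) gives $Cg(v)$.

In general, mix the law of $m$ with an atom at $1$ or $-1$, of weight $O(|\mathbb Em-\Omega|)$, so that the mean becomes $\Omega$. This changes both sides by $O(C|\mathbb Em-\Omega|)$. ∎

On the BSC with flip probability $p\in(0,\tfrac12)$, put $\epsilon=1-2p$. Then

$$C=\sum_{j\ge1}\frac{\epsilon^{2j}}{2j(2j-1)},\qquad i_W(m)=C-\sum_{j\ge1}\frac{(\epsilon m)^{2j}}{2j(2j-1)}\le C-\frac{\epsilon^2m^2}2.\tag{7}$$

We also use the following known fact: among symmetric channels of a given capacity, the BSC minimizes $i_W(m)$ for every $m$ [20, Lemma 7.1].

Let $i(r)=\ln2-\mathbb E\ln(1+e^{-2r-2\sqrt r z})$, with $z$ standard Gaussian. This is the capacity of the binary-input Gaussian channel at signal-to-noise ratio $r$. The curve of this paper is

$$\boxed{\ \Lambda(q)=\frac{\ell(q)}{\ln2},\qquad \ell(q)=\sup_{r\ge0}\Big\{i(r)-\frac r2(1-q)\Big\}.\ }\tag{8}$$

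It is continuous, convex and increasing on $[0,1]$, with $\Lambda(0)=0$ and $\Lambda(1)=1$. The function $i$ is concave and $2i'(r)$ is the minimum mean square error [21]. Hence, for $q<1$, the supremum is attained at the increasing function $r(q)$ defined by $2i'(r)=1-q$, and $\ell'(q)=r(q)/2$. In particular,

$$\Lambda(q)\sim\frac{q^2}{4\ln2}\qquad(q\to0).\tag{9}$$

Finally, for the BSC, define $\theta_p$ by $i(2C\theta_p)=C$. Both $\theta_p$ and $\epsilon^2/(2C)$ tend to $1$ as $p\to\frac12$.

## V. Analytical evaluation

### A. Comparison with a Gaussian code

Let $\kappa$ be a positive semidefinite kernel on the messages, and choose vectors $a(s)$ with $a(s)\cdot a(s')=\kappa(s,s')$. Let $G(\kappa)$ be the observation of $a(S)$ in standard Gaussian noise, and put $\mathcal I(\kappa)=I(S;G(\kappa))$. Observing $G(\kappa+\kappa')$ is equivalent to observing $G(\kappa)$ and $G(\kappa')$ with independent noises.

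We use the derivative formulas for Gaussian channels [21,22]. For any prior, $\mathcal I$ is concave in the matrix $\kappa$. If $\kappa$ has unit diagonal and $\mathcal D$ is any further observation, conditionally independent of the Gaussian one given $S$, then

$$\frac d{d\tau}I(S;G(\tau\kappa),\mathcal D)=\frac12\big[1-\mathbb E\kappa(S,S')\big].\tag{10}$$

Here $S'$ is a sample from the posterior. The right side is nonincreasing in $\tau$ and at most $1/2$.

**Theorem 1.** *The following inequalities hold for all $N$ and $M$.*

*(a) For a memoryless ensemble on a symmetric channel, $I\ge\mathcal I(2MC\kappa)$.*

*(b) For any code on the BSC, $I\le\mathcal I(2MC\theta_p\kappa)$.*

*(c) For a memoryless ensemble on the BSC, $I\le\mathcal I(M\epsilon^2\kappa)+M(C-\epsilon^2/2)+\sqrt M$.*

*Proof.* Suppose that one observation carries at least as much information on $S$ as another under every prior. In a list of observations that are conditionally independent given $S$, replacing the second by the first cannot decrease the total information. This follows from the chain rule, taking as prior the posterior given the rest of the list.

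(a) Fix a prior and let $m$ be the mean of $F(S)$ under it, given $F$. By (10) and Lemma 1,

$$I(S;G(2C\kappa))\le C(1-\mathbb Em^2)\le\mathbb E\,i_W(m).$$

The last quantity is the information carried by one code bit. Now replace $M$ copies of $G(2C\kappa)$, one at a time.

(b) Fix the code. By the extremal property of the BSC, replacing each channel use by a Gaussian channel of signal-to-noise ratio $2C\theta_p$ cannot decrease $I$. The resulting observation is $G(2C\theta_p\sum_\mu F_\mu F_\mu^{\mathsf T})$. Average over the code and use the concavity of $\mathcal I$.

(c) Observe a Poisson number of code bits with mean $\tau M$, together with $G((1-\tau)M\epsilon^2\kappa)$. Let $m$ be the posterior mean of a fresh code bit, so that $\mathbb Em^2=\mathbb E\kappa(S,S')$. By (7) and (10), the derivative of the information in $\tau$ is

$$M\Big[\mathbb E\,i_W(m)-\frac{\epsilon^2}2(1-\mathbb Em^2)\Big]\le M\Big(C-\frac{\epsilon^2}2\Big).$$

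Integrate over $[0,1]$. Replacing the Poisson number by $M$ costs at most $C\sqrt M\le\sqrt M$. ∎

At a given total capacity $MC$, the worst case for a memoryless ensemble is therefore the Gaussian code with the same kernel. Very noisy channels approach this worst case.

### B. Bounds on the residual entropy

Define

$$\mathcal E_\Phi(\rho)=\max_{0\le q\le1}\big\{1-\Lambda(q)-\rho\,[1-\Phi(q)]\big\},\qquad \Phi_c=\frac{\Phi-\Omega^2}{1-\Omega^2}.$$

**Theorem 2.**

*(a) For any sequence of codes on the BSC, $\mathcal E\ge\mathcal E_\Phi(\theta_p\rho)-o(1)$.*

*(b) For a mean-field ensemble on a symmetric channel, $\mathcal E\le\mathcal E_\xi(\rho)+o(1)\le\mathcal E_\Phi(\rho)+o(1)$.*

*(c) For a memoryless ensemble on the BSC with $\rho\to1$,*

$$\mathcal E\ge\max_q\Big\{\frac{\epsilon^2}{2C}\Phi(q)-\Lambda(q)\Big\}-o(1).$$

*(d) For a mean-field ensemble on a binary-input channel,*

$$\mathcal E\le\max_q\big\{1-\Lambda(q)-\rho\,g(\Phi_c(q))\big\}+c\rho\,|\mathbb EF(S)-\Omega|+o(1).$$

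The proof is in Appendix A.

Parts (a) and (b) match as $p\to\frac12$. Given any code with stability $\Phi$, take $f$ in (2) to be a randomly chosen bit of that code. The resulting ensemble has $\xi=\Phi$. Thus $\mathcal E_\Phi(\rho)$ is the smallest residual entropy that codes of stability $\Phi$ can have in the high noise limit, and a single ensemble does at least this well on every symmetric channel.

## VI. Phase transition

The decoding transition of an ensemble lies at the Shannon bound exactly when $\mathcal E$ vanishes at $\rho=1$. The bounds above give our main result.

**Theorem 3.**

*(a) A memoryless ensemble is universal if and only if $\mathcal I(2N\ln2\cdot\kappa)=N\ln2-o(N)$. In particular, universality depends only on the kernel.*

*(b) Every universal memoryless ensemble satisfies*

$$\limsup_{N\to\infty}\Phi(q)\le\Lambda(q)\qquad\text{for all }0\le q<1.\tag{11}$$

*(c) A mean-field ensemble is universal if and only if it satisfies (11).*

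*Proof.* In (a), sufficiency is Theorem 1(a). For necessity, use Theorem 1(b) and $\mathcal I(\theta\tau\kappa)\le\mathcal I(\tau\kappa)+(\theta-1)\tau/2$ for $\theta\ge1$, and let $p\to\frac12$.

Part (b) follows from Theorem 2(c) as $p\to\frac12$.

For (c), note that $\Phi$ is increasing and $\Lambda$ is continuous with $\Lambda(1)=1$. So (11) implies $\max_q(\Phi-\Lambda)\to0$. This maximum is $\mathcal E_\Phi(1)$, and Theorem 2(b) applies. ∎

If the law of $F$ is invariant under sign changes, then $\kappa(s,s')=\sum_A\mathbb E\hat F(A)^2\prod_{i\in A}s_is_i'$. This is also the kernel of the *linear* code that sends the parity of the set $A$ with probability $\mathbb E\hat F(A)^2$. By part (a), the nonlinear code is universal exactly when this linear code is.

To apply the criterion we need two inequalities, which are proved in Appendix B.

**Lemma 2.** *Let $v=(t^2+t^4)/2$. For $0\le q\le1$,*

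$$v+0.72\,v(1-v)\le\Lambda(q),\qquad \tfrac34\phi+\tfrac14\phi^3\le\Lambda(q).$$

### A. Parity and committee trees on symmetric channels

An asymptotically biased output has $\lim\Phi(0)>0$ and violates (11). The threshold $k$ of the hidden units must therefore be balanced.

**Theorem 4.** *Let $K$ be fixed and $p_k=1/2$.*

*(a) The PT is universal if and only if $K\ge3$. For $K=2$, it is not optimal on any BSC with $0.13\le p<\frac12$.*

*(b) The PTH is universal if and only if $K\ge2$, and the CTH if and only if $K\ge3$. For $K=1$ they coincide, and are not optimal on any BSC with $0.34\le p<\frac12$.*

*(c) The CT is not optimal on any BSC with $0<p<\frac12$.*

*Proof.* The limiting stabilities of the PT and the PTH are $t^K$ and $\phi^K$. Those of the CT and the CTH are the noise stability of majority, evaluated at $t$ and at $\phi$. Majority has only odd degrees. Its weight at degree one is at least $2/\pi$, and at most $3/4$ when $K\ge3$ [18].

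For $K\ge3$, the PT has stability at most $t^3\le v$, and the CTH at most $\frac34\phi+\frac14\phi^3$. For $K\ge2$, the PTH has stability at most $\phi^2\le\frac34\phi+\frac14\phi^3$. Lemma 2 and Theorem 3 prove universality in these cases.

For the negative statements, let $w_1,w_2$ be the coefficients of $q,q^2$ in the limiting stability. By Theorem 2(c) and (9), optimality on the BSC fails if

$$w_1>0\qquad\text{or}\qquad 4\ln2\cdot w_2>2C/\epsilon^2 .$$

The first alternative covers the CT and the PT with $K=1$. By (7), $2C/\epsilon^2$ decreases with $p$, so one value of $p$ settles each remaining case.

- For the PT with $K=2$, we have $w_2=4/\pi^2$ and $4\ln2\cdot w_2>1.123$. At $p=0.13$, $2C/\epsilon^2<1.121$.
- For the single non-monotonic unit, (3) gives $w_2=8k^2\varphi(k)^2=0.36752\ldots$ and $4\ln2\cdot w_2>1.0189$. At $p=0.34$, $2C/\epsilon^2<1.0179$. ∎

Part (c) agrees with [5], whereas the two exceptional machines in (a) and (b) contradict it. The calculation in [5] compares the solutions $q=0$ and $q=1$. For these two machines at high noise, the solution $q=0$ loses its stability before the Shannon bound is reached. This instability can also be detected with model-specific replica formulas such as those of [6,7].

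### B. Tuning of the non-monotonic trees on asymmetric channels

Tune the PTH by $(2p_k-1)^K=\Omega$, exchanging the names of the two channel inputs if $K$ is even and $\Omega<0$. Tune the CTO by $2p_k-1=\Omega$.

**Theorem 5.** *The following statements hold on every binary-input discrete memoryless channel of positive capacity, and in particular on the BAC.*

*(a) The tuned PTH is optimal for every fixed $K\ge K_0$, where $K_0$ is an absolute constant.*

*(b) For $\rho\to1$, the tuned CTO satisfies $\lim_{K\to\infty}\limsup_{N\to\infty}\mathcal E=0$.*

*Proof.* Here $\Phi_c$ denotes its limit as $N\to\infty$. The convergence is uniform on $[0,1]$, since the functions are monotone and the limit is continuous.

(a) By Theorem 2(d), it is enough to prove $g(\Phi_c)\ge1-\Lambda$. With $a=(2p_k-1)^2$, convexity gives

$$\Phi_c=\frac{[a+(1-a)\phi_k]^K-a^K}{1-a^K}\le\phi_k\le t .$$

Thus $g(\Phi_c)\ge0.28(1-t)\ge\frac14\sqrt{1-q}$. By (B2), this is at least $1-\Lambda$ on $[q_1,1]$, for an absolute $q_1<1$.

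Next, $\Phi_c(q_1)\to0$ as $K\to\infty$, uniformly in $\Omega$. If $k$ is very small or very large, this follows from $\Phi_c\le\phi_k$ and (4). If $k$ stays in a compact subset of $(0,\infty)$, then $a+(1-a)\phi_k(q_1)$ is bounded away from $1$, while $1-a^K=1-\Omega^2>0.9$.

The series $\Phi_c$ has nonnegative coefficients and starts at degree two. Hence on $[0,q_1]$, for large $K$,

$$1-g(\Phi_c(q))\le1.72\,\Phi_c(q_1)\,q^2/q_1^2\le0.36\,q^2\le\Lambda(q).$$

The last step is (B1).

(b) The hidden signs have correlation $t$. As $K\to\infty$, the central limit theorem shows that the output mean tends to $\Omega$ and that $\Phi_c(q)\to\phi_k(t(q))$, again uniformly.

Since $p_k\in[1/e,1-1/e]$, we have $k<0.901$, $k\varphi(k)<0.24$ and $p_k(1-p_k)>0.232$. By (3), $c_2<1/2$, and so $\phi_k(t)\le(t^2+t^4)/2$. Lemma 2 and Theorem 2(d) complete the proof. ∎

Part (b) establishes the conjecture of [5] on the CTO, with optimality measured by the residual entropy.

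### C. Width of the transition for the parity tree

Three hidden units already reproduce the random code to second order, with no additional parity bits.

**Theorem 6.** *Consider the PT with fixed $K\ge3$ and odd $n$. Set the first bit of each block to $+1$ to remove the mirror symmetries. Take a symmetric channel whose dispersion $V$, the variance of the information density, is positive. If*

$$\frac{MC-N\ln2}{\sqrt{MV}}\to z\in\mathbb R,$$

*then the mean block error probability of maximum likelihood decoding tends to $\int_z^\infty\varphi$.*

No code with the same length and number of messages has a smaller limiting error probability [23]. The proof is in Appendix C.

## VII. Conclusion and discussion

For memoryless ensembles, optimality on all symmetric channels is a property of the kernel. For mean-field ensembles it is the single inequality $\Phi\le\Lambda$. Depth, width and monotonicity matter only through the noise stability. Near $q=0$, the inequality requires vanishing Fourier weight at degrees zero and one, and weight at most $1/(4\ln2)$ at degree two. The two-unit parity tree exceeds this value by about twelve percent, and the non-monotonic perceptron by about two percent.

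On asymmetric channels our condition is only sufficient. We have not computed $K_0$, nor classified the CTH on the BAC or the CTO at finite $K$.

All results concern optimal decoding. Belief propagation performs poorly on these multilayer codes in experiments [24], and we make no claim about efficient decoders.

## Appendix A: Analytical evaluation using interpolation

### 1. Side information

For $0\le\tau\le1$, let $\mathcal D_\tau$ be one of two observations specified below. Give the receiver also $X_i(r)=rS_i+B_i(r)$, where the $B_i$ are independent Brownian motions. Put

$$J(\tau,r)=\frac1N I(S;\mathcal D_\tau,X(r)),\qquad\text{so that}\quad J(0,r)=i(r).$$

Let $\langle\cdot\rangle$ be the posterior average, $m_i=\langle s_i\rangle$, and $\Sigma$ the posterior covariance matrix of the bits. Let $R_l$ be the overlaps of $S$ with a posterior sample $S'$. Let $Q_l$ be the average of $m_i^2$ over block $l$, and $q(\tau,r)=N^{-1}\sum_i\mathbb Em_i^2$. The Gaussian derivative formulas [21,22] give

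$$\partial_rJ=\frac{1-q}2,\qquad\partial_rq=\frac1N\sum_{i,j}\mathbb E\Sigma_{ij}^2\ge0 .\tag{A1}$$

Summing over $i,j$ in block $l$ and using Cauchy–Schwarz,

$$\mathbb E(R_l-Q_l)^2=\frac1{n^2}\sum_{i,j}\mathbb E\big[\langle s_is_j\rangle^2-m_i^2m_j^2\big]\le\frac2{n^2}\sum_{i,j}\mathbb E|\Sigma_{ij}|\le2K\sqrt{\frac{\partial_rq}N}.\tag{A2}$$

Since $0\le q\le1$, the integral of (A2) over a bounded interval of $r$ is $O(N^{-1/2})$, uniformly in $\tau$.

### 2. Proof of Theorem 2(a) and (c)

We show that, uniformly in the code, in $q_0\in[0,1]$ and in bounded $\gamma\ge0$,

$$\frac1N\mathcal I(2\gamma N\kappa)\le\ell(q_0)+\gamma[1-\Phi(q_0)]+o(1).\tag{A3}$$

Part (a) then follows from Theorem 1(b), with $\gamma=\theta_p\rho\ln2$. Part (c) follows from Theorem 1(c), with $\gamma=M\epsilon^2/(2N)$.

The function $\mathcal I$ is concave and invariant under signed permutations of the message bits. Averaging $\kappa$ over this group can therefore only increase it. The average is

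$$\bar\kappa=\sum_dw_d\kappa_d,\qquad\kappa_d(s,s')=\binom Nd^{-1}\sum_{|A|=d}\prod_{i\in A}s_is_i' .$$

Take $\mathcal D_\tau=G(2\tau\gamma N\bar\kappa)$ and $K=1$. Fix $D$, and let $\Phi_D(q)=\sum_{d\le D}w_dq^d$.

Each $\mathbb E\kappa_d(S,S')$ is a mean of squares, hence nonnegative. For $d\le D$, we have $\kappa_d=R_1^d+O(D^2/N)$. By (10) and Jensen's inequality for $Q_1\ge0$,

$$\partial_\tau J\le\gamma[1-\Phi_D(q)]+\gamma D\,\mathbb E|R_1-Q_1|+O(D^2/N).$$

Put $r_0=2\gamma\Phi_D'(q_0)$. Follow the path $(1-\tau,\,u+\tau r_0)$, and average over $u\in[0,\delta]$. By (A2), the error terms average to $o(1)$. By (A1) and the convexity of $\Phi_D$, the derivative of $J$ along the path is, up to these errors, at least

$$-\gamma[1-\Phi_D(q)]+\frac{r_0}2(1-q)\ \ge\ -\gamma[1-\Phi_D(q_0)]+\frac{r_0}2(1-q_0).$$

Integrate, and use $J(1,0)\le J(1,u)$ and $i(u+r_0)\le i(r_0)+\delta/2$. This gives

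$$J(1,0)\le\ell(q_0)+\gamma[1-\Phi_D(q_0)]+\delta/2+o(1).$$

If $q_0\le1-D^{-1/2}$, then $\Phi(q_0)-\Phi_D(q_0)\le e^{-\sqrt D}$. For larger $q_0$, use instead $J\le\ln2=\ell(1)$ and the continuity of $\ell$. Letting $N\to\infty$, then $\delta\to0$ and $D\to\infty$, proves (A3). ∎

### 3. Proof of Theorem 2(b) and (d)

Now let $\mathcal D_\tau$ consist of a Poisson number, with mean $\tau M$, of pairs $(F_\mu,Y_\mu)$. Then $|NJ(1,0)-I|\le\sqrt M$. Put $\gamma=\rho\ln2$.

**Concentration of the overlaps.** Let $P_*$ be the capacity-achieving output law and $L(x,y)=\frac{dW(\cdot|x)}{dP_*}(y)$. Each input has optimal probability at least $1/e$, so $L\le e$. Allowing a separate time $r_i$ for each bit, define

$$Z=\sum_s\prod_\mu L(F_\mu(s),Y_\mu)\ \exp\sum_i\big[s_iX_i(r_i)-r_i/2\big].$$

By sign invariance, the law of $\ln Z$ given $S$ does not depend on $S$. Adding one code bit changes $\ln Z$ by $\ln\langle L\rangle$, whose second moment is

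$$\mathbb E\int\langle L\rangle\ln^2\langle L\rangle\,dP_*\le e .$$

Also $|\partial\ln Z/\partial X_i|\le1$. The Poisson and Gaussian Poincaré inequalities therefore give $\operatorname{Var}\ln Z=O(N)$ for bounded $r_i$.

Raise the time from $r$ to $r+u$ in block $l$ only, for $0\le u\le\eta\le1$. Itô's formula gives

$$d\ln Z=\frac n2Q_l(u)\,du+\sum_{i\in\text{block }l}m_i\,d\tilde B_i,$$

where $d\tilde B_i=dX_i-m_i\,du$ defines the innovation Brownian motions. Hence $\eta^{-1}\int_0^\eta Q_l(u)\,du$ has standard deviation $O(1/(\eta\sqrt N))$.

By cyclic symmetry, $\mathbb EQ_l(0)=q(\tau,r)$. Further observations increase $\mathbb Em_i^2$, so $\mathbb EQ_l(u)\le q(\tau,r+\eta)$. The $m_i$ are martingales bounded by $1$. Thus

$$\mathbb E|Q_l(u)-Q_l(0)|\le2\sqrt{\Delta},\qquad\Delta=q(\tau,r+\eta)-q(\tau,r).$$

It follows that $\mathbb E|Q_l(0)-q|\le4\sqrt\Delta+O(1/(\eta\sqrt N))$. Take $\eta=N^{-1/4}$, and note that $\int\Delta\,dr\le\eta$. Together with (A2), this gives, for every fixed $r_1$,

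$$\sup_\tau\int_0^{r_1}\mathbb E|R_l-q(\tau,r)|\,dr\to0.\tag{A4}$$

**Information from one code bit.** Let $m=\langle F\rangle$ for a fresh $F$. Then

$$\partial_\tau J=\frac MN\,\mathbb E\,i_W(m),\qquad\mathbb Em=\mathbb EF(S),\qquad\mathbb Em^2=\mathbb E\kappa(S,S').$$

Fix $\delta>0$, and put $q^+=\min(q+\delta,1)$ and $q^-=\min(q,1-\delta)$. Since $\xi$ has nonnegative coefficients,

$$\mathbb E\kappa(S,S')\le\xi(q^+)+\sum_l\Pr(|R_l-q|>\delta)+o(1).$$

With $\xi_c=(\xi-\Omega^2)/(1-\Omega^2)$, Lemma 1 yields

$$\partial_\tau J\ge\gamma\,g(\xi_c(q^+))-b-O\Big(\delta^{-1}\sum_l\mathbb E|R_l-q|\Big)-o(1).\tag{A5}$$

Here $b=c\gamma|\mathbb EF(S)-\Omega|$ in part (d). In part (b), the first claim of Lemma 1 gives (A5) with $b=\beta=\Omega=0$.

**Adaptive path.** For $u\in[0,\delta]$, solve

$$\dot y(\tau)=r(q^-),\qquad q=q(1-\tau,y(\tau)),\qquad y(0)=u,$$

where $r(\cdot)$ is the maximizer in (8). The right side is bounded by $r(1-\delta)$, and is Lipschitz and nondecreasing in $y$. So the solution exists, and the map $u\mapsto y(\tau)$ is increasing and does not contract distances. By (A4), the $O(\cdot)$ term of (A5), evaluated along the path and averaged over $u$, tends to zero.

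By (A1), with the partial derivative evaluated at $(1-\tau,y(\tau))$,

$$J(1,u)=i(y(1))+\int_0^1\Big[\partial_\tau J-\frac{r(q^-)}2(1-q)\Big]d\tau .$$

Since $i$ is increasing and concave, $i(y(1))\ge\int_0^1i(r(q^-))\,d\tau$. Moreover,

$$i(r(q^-))-\frac{r(q^-)}2(1-q)\ge\ell(q^-)\ge\ell(q^+)-\omega(2\delta),$$

where $\omega$ is the modulus of continuity of $\ell$. Using $J(1,0)\ge J(1,u)-\delta/2$, we obtain

$$J(1,0)\ge\min_q\{\ell(q)+\gamma\,g(\xi_c(q))\}-b-\omega(2\delta)-\delta/2-o(1).$$

Let $N\to\infty$ and then $\delta\to0$. Dividing by $\ln2$ and using (1) proves (b) and (d). ∎

## Appendix B: Proof of Lemma 2

We use three lower bounds on $\Lambda$.

First, let $m$ be the posterior mean in the scalar Gaussian channel. The error $2i'(r)=\mathbb E(1-m^2)$ has derivative $-\mathbb E(1-m^2)^2\ge-2i'(r)$, so it is at least $e^{-r}$. Hence $r(q)\ge-\ln(1-q)\ge q+q^2/2$, and

$$\Lambda(q)\ge0.36\,q^2(1+q/3).\tag{B1}$$

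Second, the binary entropy in bits satisfies $H_2(x)\le2\sqrt{x(1-x)}$, which gives $i(r)\ge(1-e^{-r/2})\ln2$. For $x=1-q\le\ln2$, choose $e^{-r/2}=x/\ln2$ in (8). Then

$$1-\Lambda(q)\le x\log_2(1.89/x).\tag{B2}$$

Third, numerical evaluation of two one-dimensional integrals gives $i(1)/\ln2=0.4859\ldots$ and $i(9/4)/\ln2=0.7599\ldots$. By (8),

$$\Lambda(q)\ge0.485-0.722(1-q),\qquad\Lambda(q)\ge0.759-1.624(1-q).\tag{B3}$$

Put $A=v+0.72v(1-v)$ and $B=\frac34\phi+\frac14\phi^3$. We have $A\le1.72v$ and $A\le1.24v+0.08$. By (3), $(c_2,c_4,c_6)\approx(0.3675,\,0.1984,\,0.1160)$, so

$$\phi\le\bar\phi=0.37q^2+0.2q^4+0.12q^6+0.31q^8,\qquad B\le\bar B=\tfrac34\bar\phi+\tfrac14\bar\phi^3 .$$

The functions $v$, $\bar B$, $v/q^2$ and $\bar B/q^2$ are power series in $q$ with nonnegative coefficients, hence convex. To compare them with a linear function on an interval, it suffices to check the endpoints. In the table, upper bounds are rounded up and lower bounds are rounded down.

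| Interval | Bound on $A$ | Bound on $B$ | Lower bound on $\Lambda$ |
|---|---|---|---|
| $[0,0.45]$, all divided by $q^2$ | $1.72v$: 0.349, 0.409 | 0.278, 0.315 | (B1): 0.360, 0.414 |
| $[0.45,0.7]$ | $1.72v$: 0.083, 0.261 | 0.064, 0.201 | (B3), first: 0.087, 0.268 |
| $[0.7,0.92]$ | $1.24v+0.08$: 0.268, 0.613 | 0.201, 0.598 | (B3), second: 0.271, 0.629 |

It remains to treat $x=1-q\le0.08$. Both $v$ and $B$ are convex in $t$ and equal $1$ at $t=1$. At $q=0.92$, we have $1-t<0.2564$, $v<0.4294$ and $B<0.598$. Also $1-t\ge\frac2\pi\sqrt{2x}\ge0.9\sqrt x$. Therefore

$$1-v\ge2\sqrt x,\qquad1-B\ge1.41\sqrt x .$$

Since $1-A=(1-v)[0.28+0.72(1-v)]$ and $x\le0.08$, both $1-A$ and $1-B$ are at least $0.56\sqrt x+2.88x$. On the other hand, (B2) gives

$$1-\Lambda\le2.88x+x\log_2\frac{0.257}x\le2.88x+\frac{2\sqrt{0.257}}{e\ln2}\sqrt x\le2.88x+0.54\sqrt x .$$

This completes the proof. ∎

## Appendix C: Proof of Theorem 6

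Let $L_\mu=1+T_\mu$ be the likelihood ratio $L$ of the transmitted bit. Given the parameter $\epsilon$ of the BSC selected by the channel, $T_\mu=\pm\epsilon$ with probabilities $(1\pm\epsilon)/2$. The $L_\mu$ are independent of each other, of the code and of the message. Their logarithms have mean $C$ and variance $V$.

The standard converse [23] bounds the success probability of any code with $2^{N-K}$ messages by

$$\Pr\Big[\sum_\mu\ln L_\mu\ge(N-K)\ln2-N^{1/4}\Big]+e^{-N^{1/4}}.$$

By the central limit theorem, it remains to show that an error has probability $o(1)$ on the event

$$\sum_\mu\ln L_\mu\ge N\ln2+N^{1/4}.\tag{C1}$$

Fix the transmitted message $s$ and a competitor $s'$, and write $\kappa=\kappa(s,s')$. Their codewords differ independently in each position, with probability $(1-\kappa)/2$. By Markov's inequality, given the $L_\mu$, the competitor is at least as likely as $s$ with probability at most

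$$\prod_\mu\frac{1+\kappa T_\mu}{L_\mu}.\tag{C2}$$

A termwise comparison with (7) shows that $1-\mathbb E\sqrt{1-\epsilon^2}\ge C$. The Bhattacharyya bound on the same probability, without conditioning, is thus at most

$$\exp[-MC(1-\kappa)/2].\tag{C3}$$

Fix a small $\delta>0$ and split the competitors into three classes.

**Nearly orthogonal messages: all $|R_l|\le\delta$.** By the two-dimensional Berry–Esseen theorem, hidden unit $l$ has correlation $O(|R_l|+n^{-1/2})$. Since $K\ge3$,

$$M|\kappa|=O\Big(\delta n\sum_lR_l^2+1\Big).$$

For uniform $s'$, the variables $\sqrt nR_l$ are independent and sub-Gaussian. So, for small $\delta$, the sum of $e^{M|\kappa|}$ over this class is $O(2^N)$. By (C1) and (C2), the class contributes $O(e^{-N^{1/4}})$.

**Near neighbours: all $|R_l|\ge1-\delta$.** Let $j=\max_l n(1-|R_l|)/2$. The fixed bits ensure $j\ge1$.

Flipping $j$ inputs changes a majority exactly when their sum exceeds the sum of the other inputs in absolute value. For odd $n$, binomial estimates show that this has probability at least $c'\sqrt{j/n}$, with $c'>0$. Hence $1-|\kappa|\ge c'\sqrt{j/n}$.

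There are at most $2^K(en/j)^{Kj}$ competitors with a given $j$. By (C3), this class contributes at most

$$\sum_{1\le j\le\delta n}2^K\exp\big[Kj\ln(en/j)-c''\sqrt{jn}\big]$$

for some $c''>0$. This is $o(1)$ when $\delta$ is small.

**The remaining messages.** Put

$$t_l=t(|R_l|),\qquad\psi=\prod_lt_l,\qquad\bar H=\frac1K\sum_lH_2\Big(\frac{1-|R_l|}2\Big).$$

There are at most $2^{N\bar H}$ messages with given overlaps, and $|\kappa|=\psi+o(1)$. For $0\le\kappa\le1$,

$$\mathbb E\ln(1+\kappa T)=\sum_{j\ge1}\frac{\mathbb E\epsilon^{2j}}{2j(2j-1)}\big[2j\kappa^{2j-1}-(2j-1)\kappa^{2j}\big]\le C(2\kappa-\kappa^2).$$

The inequality holds because the bracket is the probability of at most one failure in $2j$ trials with success probability $\kappa$. For $\kappa<0$, the mean is nonpositive by Jensen's inequality.

For $\psi\le\frac12$, apply (C2), (C1) and the law of large numbers, which is uniform in $|\kappa|\le\frac23$. For $\psi>\frac12$, apply (C3). Outside one event of vanishing probability, the bound for each competitor is

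$$2^{-N\Gamma(\psi)+o(N)},\qquad\Gamma(\psi)=\max\{(1-\psi)^2,\ (1-\psi)/2\}.$$

There are polynomially many overlap vectors. By compactness, it therefore suffices to prove $\bar H<\Gamma(\psi)$ whenever $\psi<1$ and the $t_l$ are not all zero.

Topsøe's inequality $H_2(x)\le[4x(1-x)]^{1/\ln4}$ [25], together with $\cos(\pi t/2)\le1-t^2$, gives

$$H_2\Big(\frac{1-|R_l|}2\Big)\le(1-t_l^2)^{1/\ln2}\le\frac2{e\ln2}\ln\frac1{t_l}.$$

In the last inequality, the ratio of the left side to the right side is largest at $t_l^2=\frac12$, where it equals one. With $U=\ln(1/\psi)$ and $K\ge3$, we obtain $\bar H<U/(4\ln2)$. Three cases remain.

- For $0<U\le\ln2$, concavity gives $(1-e^{-U})/2\ge U/(4\ln2)$.
- For $\ln2\le U\le2$, the function $(1-e^{-U})^2/U$ first increases and then decreases. It is at least $1/(4\ln2)$ at both endpoints.
- For $\psi<e^{-2}$, use $\bar H\le1-K^{-1}\sum_lt_l^2$. If $\psi=0$, this is less than $1=\Gamma(0)$. Otherwise it is at most $1-\psi^{2/3}$, by the inequality of arithmetic and geometric means. This is less than $(1-\psi)^2$, because $\psi^{1/3}(2-\psi)<1$ in this range.

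All three classes of competitors contribute $o(1)$, which proves the theorem. ∎
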